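\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[table]{xcolor}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\AND}{\mathsf{AND}}
\newcommand{\OR}{\mathsf{OR}}
\newcommand{\NOR}{\mathsf{NOR}}
\newcommand{\PUR}{\mathsf{PURIFY}}

\title{Inapproximability of Weighted EF1 with PO,\\ and of EF1 with fPO, for Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\renewcommand{\arraystretch}{1.2}
\maketitle

\begin{abstract}
For indivisible chores with additive disutilities, an allocation that is weighted envy-free up to one chore (wEF1) and fractionally Pareto-optimal (fPO) always exists, but is PPAD-hard to find. We ask how much fairness a polynomial time algorithm must give up if efficiency is to remain exact. An allocation is $\alpha$-wEF$k$ if each agent's weighted envy is at most a factor $\alpha$ once she drops $k$ chores. With equal weights, a $2$-EF2 and fPO allocation can be computed in polynomial time, and the known hardness results cover only factors that tend to $1$. We prove that it is PPAD-hard to compute:
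\begin{itemize}[leftmargin=*]
\item An $\alpha$-wEF$k$ and Pareto-optimal (PO) allocation when every weight is $1$ or $\rho$, for all positive integers $\alpha,k,\rho$ with $\rho\ge k(2\alpha)^{2500}$.
\item An $n^{\delta}$-EF1 and fPO allocation for $n$ agents with equal weights, where $\delta>0$ is an absolute constant.
\end{itemize}
Unless PPAD has polynomial time algorithms, the first result separates weighted from unweighted chore division. It also shows that, for every fixed $\alpha>1$, the number of chores that must be dropped at weight ratio $\rho$ is $\Theta(\rho)$, which is what one gets by replacing agents with copies. Both reductions start from a version of the Pure-Circuit problem that has a single negation.
\end{abstract}

\section{Introduction}

A central goal of discrete fair division is to allocate items so that the outcome is both envy-free up to one item (EF1) and Pareto-optimal (PO). For goods with additive values, such an allocation exists \cite{CKM19} and can be found in pseudo-polynomial time \cite{BKV18}. The same is true when agents have unequal entitlements, or weights, and EF1 is replaced by its weighted version wEF1 \cite{CISZ21}. The algorithms are based on markets, and market prices certify a stronger property than PO, called fractional Pareto-optimality (fPO).

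For chores, progress began with structured instances. Wu, Zhang and Zhou \cite{WZZ23} computed wEF1 and PO allocations for two agents and for bivalued disutilities. Garg, Murhekar and Qin \cite{GMQ24} computed wEF1 and fPO allocations for three types of agents and for two types of chores. They pointed out that every class then known to admit EF1 and fPO allocations also admits weighted ones. They also showed that the obvious way to remove weights, which is to replace an agent by as many copies as her weight, does not produce wEF1 allocations. This leaves a natural question: are weights a real computational obstacle, or do they only call for better algorithms?

The exact problem does not distinguish the two settings. Mahara \cite{Mah26} proved that wEF1 and fPO allocations always exist, and Shah \cite{Sha27} proved that finding one is PPAD-complete, with or without weights. Polynomial time algorithms are known for a constant number of agents \cite{Mah26} and when the chores outnumber the agents by a constant \cite{Teh26}.

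For general instances one therefore has to approximate. With equal weights much can be done. Building on earning-restricted equilibria \cite{GMQ25,Mur26}, Shah \cite{Sha27} computes fPO allocations that are $\frac{k}{k-1}$-EF$k$ for any $k\ge2$, and fPO allocations that are $\frac n2$-EF1. His hardness result excludes the factor $1+1/n$. These results leave room for a constant-factor approximation of EF1, and for weighted versions of the constant-factor guarantees. We show that both are PPAD-hard.

\begin{table}[t]
\centering\small
\begin{tabular}{|l||c|c|}\hline
Guarantee & Polynomial time & PPAD-hard\\\hline\hline
Equal weights, $\alpha$-EF$k$ + fPO, fixed $k\ge2$ & $\alpha=k/(k-1)$ \cite{Sha27} & $\alpha=1+1/n$ \cite{Sha27}\\\hline
Equal weights, $\alpha$-EF1 + fPO & $\alpha=n/2$ \cite{Sha27} & \cellcolor{blue!20}$\alpha=n^{\Omega(1)}$\\\hline
Ratio $\rho$, $\alpha$-wEF$k$ + PO, $k\ge2$ & \cellcolor{blue!20}$\alpha=2+6\rho/k$ & \cellcolor{blue!20}$\alpha=(\rho/k)^{\Omega(1)}$\\\hline
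Ratio $\rho$, $\alpha$-wEF$k$ + PO, fixed $\alpha>1$ & \cellcolor{blue!20}$k=O(\rho)$ & \cellcolor{blue!20}$k=\Omega(\rho)$\\\hline
\end{tabular}
\caption{Approximate fairness with exact efficiency for additive chores. Here $\rho$ is the ratio of the largest weight to the smallest, and the last two lower bounds need $\rho/k$ to exceed a constant. Shaded entries are proved in this paper.}\label{tab:results}
\end{table}

\subsection{Our Contributions}

We prove two inapproximability theorems for chores with additive disutilities and no constraints on the allocation. The following problems are PPAD-hard.
\begin{itemize}[leftmargin=*]
\item Computing an $\alpha$-wEF$k$ and PO allocation with two weights $1$ and $\rho$, for positive integers with $\rho\ge k(2\alpha)^{2500}$ (Theorem~\ref{thm:weighted}). If $\rho$ may be polynomial in $n$, the problem stays hard with a factor $n^\delta$ and $n^\delta$ dropped chores at the same time, where $\delta=1/5000$.
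\item Computing an $n^\delta$-EF1 and fPO allocation with equal weights (Theorem~\ref{thm:symmetric}).
\end{itemize}

\paragraph{Significance.} Assume that PPAD has no polynomial time algorithms. Theorem~\ref{thm:weighted} says that weights are a real obstacle. With equal weights $2$-EF2 is achievable together with PO, while with arbitrary weights no constant factor and no constant number of dropped chores is. The theorem needs only integral PO. Either requirement alone is easy \cite{WZZ23}, and so is weighted proportionality up to one chore together with PO \cite{AMS20}.

The theorem also determines the cost of weights. Replacing agents by copies loses $O(\rho)$ chores (Proposition~\ref{prop:copies}), and for every fixed $\alpha>1$ this is optimal up to a constant factor. So the reduction that \cite{GMQ24} found inadequate for wEF1 is asymptotically the best available in polynomial time.

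Theorem~\ref{thm:symmetric} shows that the best polynomial time factor for EF1 with fPO is $n^{\Theta(1)}$, although a second dropped chore brings it down to $2$. Table~\ref{tab:results} collects these bounds. Constant-factor hardness was known under a balancedness constraint, by work of Cookson et al.\ (see \cite[Section 1.4]{Sha27}). We know of no earlier result that excludes a constant factor without constraints.

\paragraph{Techniques.} We reduce from Pure-Circuit \cite{DFHM24} and store the value of a node in the payment for a class of chores. To survive a factor $\alpha$ of envy, we read payments only on a logarithmic scale. Two difficulties arise.

The first is that a chore market is monotone: a higher payment for one class draws agents away from the other classes and pushes their payments up. Shah \cite{Sha27} obtains negation by subtracting the mean of all coordinates, which needs inverse-polynomial accuracy. At our accuracy, we use just one inverting signal, the common workload of all agents. We show that one negation is enough (Lemma~\ref{lem:one}). It keeps the number of ones in the circuit nearly constant, and then Berkowitz's trick for slice functions \cite{Ber82} turns every other negation into a monotone function. Huffman \cite{Huf71} observed, in a different model, that feedback lets one inverter replace many.

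The second difficulty is to make a signal travel in one direction only. Here weights help. A light agent can do either a few tiny chores or one large chore. She barely affects the market for the former, but removes a large amount of work from the market for the latter. With equal weights, we imitate such agents by a team whose members each drop one enormous chore.

We read payments off an allocation by including an agent for each possible threshold. Similar devices are the comparison agents of \cite{Sha27} and the interpolating agents of Tr\"obst and Vazirani \cite{TV24}. Large chores that constrain the multipliers supporting fPO also appear in \cite{Sha27}.

\section{Preliminaries}

An instance has a set $N$ of $n$ agents with weights $w_i>0$, and a set $M$ of $m$ chores, listed explicitly. Agent $i$ has an additive disutility function $d_i$. The agents are \emph{symmetric} if their weights are equal. An allocation $\x=(\x_i)_{i\in N}$ is a partition of $M$. We write $d_i^{-k}(S)$ for the disutility of $S$ to agent $i$ after her $k$ costliest chores in $S$ are removed, with $d_i^{-k}(S)=0$ if $|S|\le k$.

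\paragraph{Fairness and efficiency notions.} An allocation $\x$ is:
\begin{enumerate}[leftmargin=*]
\item \emph{$\alpha$-wEF$k$} if $d_i^{-k}(\x_i)/w_i\le\alpha\cdot d_i(\x_h)/w_h$ for all $i,h\in N$. For symmetric agents we write $\alpha$-EF$k$, and we omit $\alpha$ when it is $1$.
\item \emph{PO} if no allocation lowers some agent's disutility without raising that of another.
\item \emph{fPO} if no fractional allocation does so.
\end{enumerate}
An allocation is fPO if and only if there are \emph{multipliers} $\lambda_i>0$ such that each chore $j$ goes to an agent with the least \emph{bid} $\lambda_i d_i(j)$; see \cite[Lemma 2.2]{Mah26}. Computing a wEF1 and fPO allocation is in PPAD \cite[Theorem 6]{Sha27}, so none of the allocation problems below is harder than PPAD.

\paragraph{Circuits.} A circuit, possibly with cycles, has nodes that take values in $\{0,1,\bot\}$ and gates that constrain these values. The first three gates below have two distinct inputs and one output, and are unconstrained in the cases not listed.
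\begin{itemize}[leftmargin=*]
\item $\AND$: the output is $1$ if both inputs are $1$, and is $0$ if some input is $0$.
\item $\OR$: the output is $1$ if some input is $1$, and is $0$ if both inputs are $0$.
\item $\NOR$: the output is $0$ if some input is $1$, and is $1$ if both inputs are $0$.
\item $\PUR$ has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
In Pure-Circuit, every node is the output of exactly one $\NOR$ or $\PUR$ gate, and the task is to satisfy all gates. This problem is PPAD-complete \cite[Theorem 2.1]{DFHM24}. We use the following variant.

\begin{definition}
A \emph{one-negation circuit} has a node set $V$, a special node $z$, a set $E\subseteq V\setminus\{z\}$ of \emph{emitters} with $|V|\le3|E|$, and $\AND$, $\OR$ and $\PUR$ gates. Every node is an input of at most one gate. Every node is the output of exactly one gate, except $z$, which is the output of none. A \emph{solution} satisfies all gates and the \emph{negation rule}: if all emitters have the same value $b\in\{0,1\}$, then $z$ has value $1-b$.
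\end{definition}

\begin{lemma}\label{lem:one}
Finding a solution of a one-negation circuit is PPAD-hard.
\end{lemma}
\begin{proof}
We use two subcircuits. A \emph{tree} at a node $u$ is a binary tree of $\PUR$ gates rooted at $u$. At most one of its leaves is $\bot$, and all leaves equal $u$ if $u\ne\bot$.

For a set $Y$ of nodes and $1\le t\le|Y|$, let $\mathsf{Th}_t(Y)$ be the output of an acyclic $\AND$/$\OR$ circuit for ``at least $t$ nodes of $Y$ are $1$''. The recurrence $\mathsf{Th}_t(Y\cup\{y\})=\mathsf{Th}_t(Y)\vee(\mathsf{Th}_{t-1}(Y)\wedge y)$ gives such a circuit of polynomial size. By induction over its gates, the output is $1$ if at least $t$ nodes of $Y$ are $1$, and it is $0$ if fewer than $t$ nodes of $Y$ differ from $0$.

Take a Pure-Circuit instance with node set $U$, and let $s=|U|$, $r=2s+1$ and $T=sr+1$. Attach to each $u\in U$ a tree with a set $Y_u$ of $r$ leaves. Add a node $z$ and attach to it a tree with $T$ leaves. Let $Y$ be the set of leaves of these $s+1$ trees, and add
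\[
o=\mathsf{Th}_T(Y),\qquad \bar u=\mathsf{Th}_{T-s-1}(Y\setminus Y_u)\quad(u\in U).
\]
Replace each gate $\NOR(u,v)$ by $\AND(\bar u,\bar v)$ with the same output. Next, whenever a node is read by several gates, let these gates read distinct leaves of a new tree at that node. Any solution still satisfies each gate with respect to its former inputs. Finally, if there are now $D$ nodes, attach to $o$ a tree with $D$ leaves and let these be the emitters. Then $|V|\le 3|E|$.

Consider a solution in which $S$ nodes of $Y$ are $1$. At most $s+1$ nodes of $Y$ are $\bot$. If $S\ge T$, then $o=1$ and $z=0$, so $S\le sr<T$. If $S+s+1<T$, then $o=0$ and $z=1$, so $S\ge T$. Both cases are contradictory, so
\[
T-s-1\le S\le T-1 .
\]
If $u=0$, all $S$ ones lie outside $Y_u$, and so $\bar u=1$. If $u=1$, at most $S-r+s\le T-s-2$ nodes of $Y\setminus Y_u$ differ from $0$, and so $\bar u=0$. Hence the values on $U$ satisfy all the original gates.
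\end{proof}

\section{Hardness of Approximate wEF$k$ and PO with Two Weights}\label{sec:weighted}

\begin{theorem}\label{thm:weighted}
Let $\alpha,k,\rho$ be positive integers with $\rho\ge k(2\alpha)^{2500}$. Computing an $\alpha$-wEF$k$ and PO allocation is PPAD-hard, even if every weight is $1$ or $\rho$ and every disutility lies in $\{1,\dots,\rho^2\}$.

Moreover, for $\delta=1/5000$, computing an $n^\delta$-wEF$\lfloor n^\delta\rfloor$ and PO allocation is PPAD-hard, even if there are two distinct weights and all weights and disutilities are positive integers bounded by a polynomial in $n$.
\end{theorem}

Together with the upper bound in Appendix~\ref{app:copies}, this fixes the order of the number of dropped chores.

\begin{corollary}\label{cor:theta}
For every $\alpha>1$ there are constants $c_1,c_2>0$ such that the following holds for all positive integers $k$ and $\rho$. On instances with weight ratio at most $\rho$, computing an $\alpha$-wEF$k$ and PO allocation is PPAD-hard if $k\le c_1\rho$, and takes polynomial time if $k\ge c_2\rho$.
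\end{corollary}

\subsection{Reduction Description}

Fix a one-negation circuit. The instance consists of a \emph{core}, which we reuse in Section~\ref{sec:symmetric}, and a \emph{buffer} for each node. The core is defined for all positive integers $\alpha,k,\rho$. Let
\[
B=1000\alpha^4,\qquad H=\rho B^{50},\qquad \Delta=HB^{51},\qquad Q=k\Delta B^{60},\qquad n_0=B^{177}|E|.
\]

\paragraph{Core chores.} There are $n_0Q$ \emph{ground} chores. In addition, each node $v$ has two \emph{classes} of chores.
\begin{itemize}[leftmargin=*]
\item The \emph{fine} class $F_v$ has $B^{16}Q$ chores of size $1$.
\item The \emph{coarse} class $C_v$ has chores of size $H$. Their number is $B^{125}Q/H=kB^{236}$ if $v\notin E$, and $B^{137}Q/H=kB^{248}$ if $v\in E$.
\end{itemize}
Every agent has disutility $1$ for a ground chore. An agent \emph{quotes} $t$ on a fine or coarse chore if her disutility for it is its size times $B^t$. Every quote that we do not specify has the \emph{default} value $51$.

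\paragraph{Core agents.} All core agents have weight $1$.
\begin{itemize}[leftmargin=*]
\item One \emph{reference} agent has only default quotes.
\item There are $n_0$ \emph{residents}, who quote $50$ on every class.
\item For each class $j$ and each $t\in\{0,\dots,50\}$, the \emph{probe} $(j,t)$ quotes $t$ on $j$.
\item Each node $v\ne z$ has a threshold $\theta_v$ and one or two \emph{ladders}. A ladder has a set $I$ of input nodes and \emph{rungs} $t=0,\dots,70$. Rung $t$ consists of $B^t$ agents, who quote $0$ on $F_v$ and $\theta_v-t$ on $C_u$ for each $u\in I$.
\item The node $z$ has rungs $t=0,\dots,49$. Rung $t$ consists of $B^{t+12}$ agents, who quote $t$ on $F_z$.
\end{itemize}
The output of $\AND(u,u')$ has two ladders, with input sets $\{u\}$ and $\{u'\}$. The output of $\OR(u,u')$ has one ladder, with input set $\{u,u'\}$. Each output of $\PUR(u)$ has one ladder, with input set $\{u\}$. The threshold is $50$ for the second output of a $\PUR$ gate, and $28$ otherwise.

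The purpose of a ladder is to amplify. When the payment for $F_v$ rises by a factor $B$, one more rung joins $F_v$, and each agent needs $B$ times fewer chores to earn her share. These effects cancel. So the input alone decides whether the demand for $F_v$ is too large or too small, and the payment is driven to one end of its range.

\paragraph{Buffers.} The buffer of $v$ consists of $|C_v|+1$ \emph{readers} of weight $1/\rho$, who quote $0$ on $F_v$ and $2$ on $C_v$. Multiplying all weights by $\rho$ gives the weights in Theorem~\ref{thm:weighted}.

\paragraph{Basic counts.} Quotes lie in $[0,51]$ on fine chores and in $[-42,51]$ on coarse chores. So the disutilities for core chores are integers in $[1,\Delta]$. A ladder has at most $2B^{70}$ agents, and each coarse class is an input of at most two ladders. At most $5B^{70}|V|$ core agents are not residents.

At default quotes, a fine class costs $B^{67}Q$ in total, and the coarse class of a non-emitter costs $B^{176}Q$. Hence, at default quotes,
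\begin{equation}\label{eq:totals}
\begin{gathered}
\text{the coarse chores of the emitters cost $B^{11}n_0Q$ in total,}\\
\text{and all other core chores cost at most $2n_0Q$ in total.}
\end{gathered}
\end{equation}
Suppose that $\x$ is $\alpha$-wEF$k$ and that the residents hold only core chores. Averaging the fairness condition of an agent $i$ over the residents gives $d_i^{-k}(\x_i)\le2\alpha w_iB^{11}Q$. Therefore
\begin{equation}\label{eq:apriori}
|\x_i|\le k+2\alpha w_iB^{11}Q\qquad\text{for every agent $i$.}
\end{equation}

\subsection{Analysis of the Reduction: Overview}

Lemmas~\ref{lem:levels} to~\ref{lem:core} concern the core. They allow extra chores outside the core, with disutility at least $1$ for everyone. They also allow any buffer agents who have disutility $1$ for ground chores and quotes in the above ranges, provided that those of node $v$ have default quotes outside $F_v\cup C_v$.

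\begin{definition}
An allocation is \emph{tame} if core agents hold only core chores and, for each node, its buffer agents together hold at most $B^{12}Q$ ground and fine chores.
\end{definition}

In Lemmas~\ref{lem:levels} to~\ref{lem:core}, $\x$ is a tame, $\alpha$-wEF$k$ and PO allocation. Call an agent \emph{rich} if she holds at least $\Delta$ ground chores. The \emph{level} $\ell(j)$ of a class $j$ is the least $t\le49$ such that the probe $(j,t)$ is rich, and is $50$ if there is no such $t$. The \emph{payment} $p_j$ is the size of a chore of $j$ times $B^{\ell(j)}$. The \emph{workload} $\Lambda$ is the number of chores held by the reference agent. We read the value of a node as
\[
a(v)=\begin{cases}0&\text{if }\ell(F_v)\le1,\\ 1&\text{if }\ell(F_v)=50,\\ \bot&\text{otherwise.}\end{cases}
\]
The first three lemmas show that $\x$ behaves roughly like a market equilibrium with payments $p_j$, in which a core agent earns about $\Lambda$.

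\begin{lemma}\label{lem:levels}
Some resident is rich. Moreover:
\begin{enumerate}[label=(\roman*)]
\item An agent who holds a chore of class $j$ quotes at most $\ell(j)$ on it. In particular, nobody holds a chore on which she has the default quote.
\item $Q/B\le\Lambda\le B^{12}Q$, and $d_i(\x_i)\le2\alpha\Lambda$ for every core agent $i$.
\end{enumerate}
\end{lemma}

Each class $j$ thus has a rich core agent who quotes exactly $\ell(j)$ on it, namely a probe or a resident. We call her the \emph{buyer} of $j$. If $\ell(j)\ge1$, we call the probe $(j,\ell(j)-1)$ the \emph{supplier} of $j$. The supplier is not rich, and she holds only ground chores and chores of $j$.

\begin{lemma}\label{lem:envy}
Let agent $i$ hold $g$ ground chores and $y$ chores of class $j$.
\begin{enumerate}[label=(\roman*)]
\item If she holds nothing else, then $g+Bp_jy\ge w_i\Lambda/(2\alpha^2)$. If she is also a core agent and is not rich, then $p_jy\ge\Lambda/B^2$.
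\item If she is the supplier of $j$, then $\Lambda/B^2\le p_jy\le2\alpha B\Lambda$.
\item If she is a core agent and $j$ is fine, then $p_jy\le B^2\Lambda$.
\end{enumerate}
\end{lemma}

For a rung agent or reader $i$, the \emph{margin} $\mu_i(j)$ is $\ell(j)$ minus her quote on $j$.

\begin{lemma}\label{lem:trade}
Let $i$ be a rung agent or a reader, $F$ a fine class and $C$ a coarse class.
\begin{enumerate}[label=(\roman*)]
\item If $\mu_i(F)\ge2$, then $i$ is not rich.
\item If $\ell(F)\ge1$ and $\mu_i(F)\ge\mu_i(C)+2$, then $i$ holds no chore of $C$.
\item If $\ell(C)\ge1$ and $\mu_i(C)\ge\mu_i(F)+2$, then $i$ holds fewer than $\Delta$ chores of $F$.
\end{enumerate}
\end{lemma}

The next two lemmas compare supply with demand.

\begin{lemma}\label{lem:supply}
For every node $v$:
\begin{enumerate}[label=(\roman*)]
\item If $a(v)\ne1$, the rung agents of $v$ hold at least half of $F_v$.
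\item If no buffer agent holds a chore of $C_v$, then the residents hold at least half of $C_v$, and $\ell(C_v)=50$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ladder}
Let $v\neq z$ be a node.
\begin{enumerate}[label=(\roman*)]
\item If some ladder of $v$ has $\ell(C_u)\le\theta_v-22$ for all its inputs $u$, then $a(v)=0$.
\item If every ladder of $v$ has an input $u$ with $\ell(C_u)\ge\theta_v$, then $a(v)=1$.
\end{enumerate}
\end{lemma}

Ladders carry signals from coarse classes to fine classes. The job of a buffer is to carry the signal from $F_v$ to $C_v$.

\begin{definition}
The allocation is \emph{faithful} if the following holds for every node $v$. If $a(v)=0$, then $\ell(C_v)\le5$. If $a(v)=1$, then no buffer agent holds a chore of $C_v$.
\end{definition}

\begin{lemma}\label{lem:core}
If $\x$ is faithful, then $a$ is a solution of the circuit.
\end{lemma}

The lower bound on $\rho$ is needed only for the last lemma.

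\begin{lemma}\label{lem:readers}
If $\rho\ge kB^{249}$ and the buffers consist of readers, then every $\alpha$-wEF$k$ and PO allocation is tame and faithful.
\end{lemma}

These lemmas imply Theorem~\ref{thm:weighted}. Since $B\le(2\alpha)^{10}$, its hypothesis gives $\rho\ge kB^{249}$ and $\Delta=\rho B^{101}\le\rho^2$. The instance can be built, and $a$ can be read from an allocation, in time polynomial in $|V|$ and $\rho$. So Lemmas~\ref{lem:one}, \ref{lem:core} and~\ref{lem:readers} prove the first statement.

For the second statement, take $\alpha=k=|V|\ge2$ and $\rho=k(2\alpha)^{2500}$. Then $\alpha\le n\le k|V|B^{249}\le\alpha^{5000}$. Hence all numbers are polynomial in $n$, and every $n^\delta$-wEF$\lfloor n^\delta\rfloor$ allocation is $\alpha$-wEF$k$.

\subsection{Analysis of the Reduction: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
By \eqref{eq:apriori}, every core agent holds at most $B^{12}Q$ chores. With tameness, this shows that the agents other than the residents hold at most $6B^{82}Q|V|\le n_0Q/2$ ground chores. So some resident holds at least $Q/2\ge\Delta$ ground chores, and every class has a buyer.

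(i) Suppose that $i$ holds a chore of $j$ and quotes more than $\ell(j)$ on it. Let her pass it to the buyer of $j$ in return for $p_j\le\Delta$ ground chores. The buyer is indifferent and $i$ gains, which contradicts PO.

(ii) We have already seen that $\Lambda\le B^{12}Q$. By (i), the reference agent holds only ground chores, so her bundle costs $\Lambda$ to everyone. The resident found above therefore has $Q/2-k\le\alpha\Lambda$, which gives $\Lambda\ge Q/B$. Finally, a core agent has $d_i(\x_i)\le\alpha\Lambda+k\Delta\le2\alpha\Lambda$.
\end{proof}

From now on we use $\Lambda\ge k\Delta B^{59}$ to absorb small terms.

\begin{proof}[Proof of Lemma~\ref{lem:envy}]
(i) Let $h$ be the probe $(j,\ell(j)+1)$, or the reference agent if $\ell(j)=50$. By Lemma~\ref{lem:levels}(i), $h$ holds only ground chores. The fairness condition of the reference agent shows that $h$ holds at least $(\Lambda-k)/\alpha$ of them. Thus $d_h^{-k}(\x_h)\ge\Lambda/(2\alpha)$. Since $d_h(\x_i)=g+Bp_jy$, the fairness condition of $h$ towards $i$ gives the first claim. If $w_i=1$ and $g<\Delta$, we get $Bp_jy\ge\Lambda/(4\alpha^2)\ge\Lambda/B$.

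(ii) The lower bound follows from (i). The supplier's chores of $j$ cost her $p_jy/B$, which is at most $2\alpha\Lambda$ by Lemma~\ref{lem:levels}(ii).

(iii) If $\ell(j)=0$, then $p_jy=y\le2\alpha\Lambda$. Otherwise, let the supplier hold $y'$ chores of $j$, and let $d\ge1$ be the disutility of $i$ for one such chore. Comparing $i$ with the supplier gives $(y-k)d\le\alpha(\Delta+y'd)$. So $y\le k+\alpha\Delta+\alpha y'$, and by (ii),
\[
p_jy\le B^{50}(k+\alpha\Delta)+2\alpha^2B\Lambda\le B^2\Lambda.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trade}]
(i) Here $\ell(F)\ge2$, so $F$ has a supplier, who holds a chore of $F$ by Lemma~\ref{lem:envy}(ii). If $i$ is rich, she can take that chore and give $p_F/B$ ground chores in return. The supplier is indifferent, while the chore costs $i$ at most $p_F/B^2$. This contradicts PO.

For (ii), put $(j,j')=(C,F)$ and $g=p_C$. For (iii), put $(j,j')=(F,C)$ and $g=p_C/B$. In both cases $j'$ has a supplier and $\mu_i(j')\ge\mu_i(j)+2$. Consider this trade among three distinct agents:
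\begin{itemize}[leftmargin=*]
\item agent $i$ passes $g/p_j$ chores of $j$ to the buyer of $j$;
\item the buyer passes $g$ ground chores to the supplier of $j'$;
\item the supplier passes $Bg/p_{j'}$ chores of $j'$ to agent $i$.
\end{itemize}
These numbers are integers, because $B^{50}$ divides $H$. The buyer has enough chores since $g\le\Delta$. The supplier has enough by Lemma~\ref{lem:envy}(ii), since $Bg\le\Lambda/B^2$. Both are indifferent to the trade.

Agent $i$ gives up disutility $gB^{-\mu_i(j)}$ and receives the smaller amount $gB^{1-\mu_i(j')}$. By PO, she must hold fewer than $g/p_j$ chores of $j$. This number is $1$ in (ii) and at most $\Delta$ in (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:supply}]
(i) We have $\ell(F_v)\le49$. By Lemma~\ref{lem:levels}(i), chores of $F_v$ are held only by its $51$ probes and by the buffer and rung agents of $v$. The probes hold at most $51B^{14}Q$ of them by Lemma~\ref{lem:envy}(iii), and the buffer agents at most $B^{12}Q$. The sum is less than $B^{16}Q/2$.

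(ii) Apart from the residents, at most $5B^{70}$ core agents have a non-default quote on $C_v$. Each of them has total disutility at most $2\alpha B^{12}Q$, and a chore of $C_v$ costs her at least $HB^{-42}$. Together they hold at most $10\alpha B^{124}Q/H\le|C_v|/2$ chores of $C_v$. The residents hold the rest, so $\ell(C_v)=50$ by Lemma~\ref{lem:levels}(i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
Write $\ell=\ell(F_v)$. An agent $i$ on rung $t$ of a ladder with input $u$ has
\[
\mu_i(F_v)=\ell,\qquad \mu_i(C_u)=\ell(C_u)-\theta_v+t .
\]

(i) Suppose that $\ell\ge2$, and consider rung $t=\ell+20\le70$ of the given ladder. Its agents have $\mu_i(C_u)\le\ell-2$ for all inputs $u$. By Lemmas~\ref{lem:levels}(i) and~\ref{lem:trade}(i),(ii), they are not rich and hold only ground chores and chores of $F_v$. By Lemma~\ref{lem:envy}(i), the number of chores of $F_v$ that they hold is at least
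\[
B^{\ell+20}\cdot\Lambda B^{-\ell-2}\ge B^{17}Q>|F_v|,
\]
which is impossible.

(ii) By Lemma~\ref{lem:trade}(iii), each agent on a rung $t\ge\ell+2$ holds fewer than $\Delta$ chores of $F_v$. There are at most $4B^{\ell+1}$ agents on the lower rungs, and each holds at most $B^{2-\ell}\Lambda$ chores of $F_v$ by Lemma~\ref{lem:envy}(iii). In total, the rung agents hold at most
\[
4B^{70}\Delta+4B^3\Lambda\le4B^{10}Q+4B^{15}Q<|F_v|/2
\]
chores of $F_v$. Lemma~\ref{lem:supply}(i) now gives $a(v)=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
By faithfulness and Lemma~\ref{lem:supply}(ii), $a(u)=0$ implies $\ell(C_u)\le5$, and $a(u)=1$ implies $\ell(C_u)=50$. Both thresholds satisfy $5\le\theta_v-22$ and $\theta_v\le50$. So Lemma~\ref{lem:ladder} shows that the $\AND$ and $\OR$ gates are satisfied, and that a $\PUR$ gate copies an input in $\{0,1\}$ to both outputs. For a $\PUR$ gate with any input $u$, the first output is $1$ if $\ell(C_u)\ge28$, and the second output is $0$ otherwise. Hence all gates are satisfied.

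It remains to check the negation rule. Write $\ell=\ell(F_z)$.

\emph{Case 1: all emitters have value $0$.} Their coarse classes have level at most $5$, so the residents hold none of these chores. By \eqref{eq:totals}, some resident's bundle costs the reference agent at most $2Q$. Hence $\Lambda\le k+2\alpha Q\le BQ$. Among the rungs of $z$, only those with $t\le\ell$ can hold chores of $F_z$. By Lemma~\ref{lem:envy}(iii), they hold at most
\[
2B^{\ell+12}\cdot B^{2-\ell}\Lambda\le2B^{15}Q<|F_z|/2 .
\]
So $a(z)=1$ by Lemma~\ref{lem:supply}(i).

\emph{Case 2: all emitters have value $1$.} By Lemma~\ref{lem:supply}(ii), the residents hold at least half of each of their coarse classes. At quote $50$ these classes cost $B^{10}n_0Q$ in total, so some resident has disutility at least $B^{10}Q/2$. Lemma~\ref{lem:levels}(ii) gives $\Lambda\ge B^9Q$.

Suppose that $\ell\ge2$. The agents on rung $\ell-2$ of $z$ have margin $2$ on $F_z$. So they are not rich, and they hold only ground chores and chores of $F_z$. By Lemma~\ref{lem:envy}(i), they hold at least $B^{\ell+10}\cdot\Lambda B^{-\ell-2}\ge B^{17}Q$ chores of $F_z$, which is impossible. So $a(z)=0$.
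\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:readers}]
All chores are core chores, so \eqref{eq:apriori} applies. A node has at most $kB^{249}\le\rho$ readers, each of weight $1/\rho$. Together they hold at most $k\rho+2\alpha B^{11}Q\le B^{12}Q$ chores. Thus the allocation is tame, and the preceding lemmas apply.

Let $a(v)=1$. A reader $i$ of $v$ has $\mu_i(F_v)=50$ and $\mu_i(C_v)\le48$, so she holds no chore of $C_v$ by Lemma~\ref{lem:trade}(ii). All other readers have the default quote on $C_v$ and hold none either.

Let $a(v)=0$, and suppose that $\ell(C_v)\ge6$. Since $v$ has $|C_v|+1$ readers, one of them, say $i$, holds no chore of $C_v$. She then holds only ground chores and chores of $F_v$, each of which costs her $1$. As $Bp_{F_v}\le B^2$, Lemma~\ref{lem:envy}(i) gives $|\x_i|\ge w_i\Lambda/(2\alpha^2B^2)$. Since $w_i\Lambda\ge Q/(\rho B)=kB^{160}$, dropping $k$ chores loses at most half of this bound, so
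\[
\frac{d_i^{-k}(\x_i)}{w_i}\ge\frac{\Lambda}{4\alpha^2B^2}.
\]
Let $h$ be the supplier of $C_v$, who has weight $1$. A chore of $C_v$ costs $i$ exactly $HB^2\le p_{C_v}/B^4$. By Lemma~\ref{lem:envy}(ii),
\[
\alpha\cdot d_i(\x_h)\le\alpha\Big(\Delta+\frac{2\alpha\Lambda}{B^3}\Big)\le\frac{3\alpha^2\Lambda}{B^3}<\frac{\Lambda}{4\alpha^2B^2},
\]
where the last step uses $B>12\alpha^4$. This violates $\alpha$-wEF$k$. Hence $\ell(C_v)\le5$.
\end{proof}

\section{Hardness of Approximate EF1 and fPO for Symmetric Agents}\label{sec:symmetric}

We now remove the weights. In exchange, we assume that only one chore is dropped and that the allocation is fPO. The first assumption cannot be avoided, since $2$-EF2 and fPO allocations are computable in polynomial time.

\begin{theorem}\label{thm:symmetric}
Let $\delta=1/5000$. For $n$ symmetric agents, computing an $n^\delta$-EF1 and fPO allocation is PPAD-hard, even if all disutilities are positive integers bounded by a polynomial in $n$. The same holds for $\alpha$-EF1 and fPO, for every constant $\alpha\ge1$.
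\end{theorem}

\subsection{Reduction Description}

Let $\alpha$ be a positive integer. Take the core of Section~\ref{sec:weighted} with $k=\rho=1$, and let $\Gamma=B^{12}n_0Q$. The buffer of a node $v$ is now a \emph{team} of agents of weight $1$:
\begin{itemize}[leftmargin=*]
\item two \emph{leaders}, who quote $0$ on $F_v$;
\item one \emph{follower} for each chore of $C_v$, who quotes $1$ on that single chore, called her \emph{own} chore.
\end{itemize}
For each $v$ we also add $|C_v|+1$ chores called the \emph{hats} of $v$, one fewer than the size of the team. A hat of $v$ costs $\Gamma$ to a follower of $v$, costs $B\Gamma$ to a leader of $v$, and costs $B^2\Delta\Gamma$ to everyone else.

The hats tie the multipliers of the team together. As a result, two leaders who work on $F_v$ control the bids of all the followers on $C_v$.

\subsection{Analysis of the Reduction}

Let $\x$ be an $\alpha$-EF1 and fPO allocation, with multipliers scaled so that $\min_i\lambda_i=1$. Every agent who holds a ground chore then has $\lambda_i=1$.

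\begin{lemma}\label{lem:hats}
Every hat is held by a member of its team, and nobody holds two hats. A follower holds no core chore other than her own. The allocation is tame.
\end{lemma}
\begin{proof}
There are more chores than agents, so some agent holds two chores. All disutilities are positive, so her fairness condition shows that no bundle is empty.

Suppose that an agent $i$ outside the team of $v$ holds a hat of $v$. Some team member $h$ holds no hat of $v$. Let $j$ be a chore that $h$ holds. The bids on the hat give $\lambda_iB^2\Delta\Gamma\le\lambda_hB\Gamma$, and the bids on $j$ give $\lambda_hd_h(j)\le\lambda_id_i(j)$. Hence $d_i(j)\ge B\Delta\, d_h(j)$. This is false if $j$ is a core chore, because those disutilities lie in $[1,\Delta]$. It is also false if $j$ is a hat of another team, because then $d_h(j)$ is the largest disutility in the instance.

So core agents hold only core chores. By \eqref{eq:totals}, a resident's bundle costs any agent at most $2B^{11}n_0Q<\Gamma/\alpha$. Hence nobody holds two hats. It follows that exactly one member of each team has no hat, and so some leader $h$ has one.

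The bids on that hat give $\lambda_f\ge B\lambda_h$ for each follower $f$ of the team. On every core chore except her own, $f$ has at least the disutility that $h$ has, and so $f$ bids strictly more than $h$. She therefore holds no such chore. Finally, by \eqref{eq:apriori}, the two leaders hold at most $2+4\alpha B^{11}Q\le B^{12}Q$ chores.
\end{proof}

Since fPO implies PO, Lemmas~\ref{lem:levels} to~\ref{lem:core} now apply to $\x$.

\begin{lemma}\label{lem:team}
The allocation is faithful.
\end{lemma}
\begin{proof}
Fix a node $v$. The bundle of a follower without a hat would cost the reference agent at most $\Delta<(\Lambda-1)/\alpha$, which violates $\alpha$-EF1. So all followers of $v$ have hats, one leader $h$ has a hat, and the other leader $h'$ has none.

Let $\varphi\ge1$ be the least bid on a chore of $F_v$. Each leader has multiplier at least $\varphi$, since such a chore costs her $1$. By Lemma~\ref{lem:levels}(i), the nonempty bundle of $h'$ consists of ground chores and chores of $F_v$. Hence $\lambda_{h'}\in\{1,\varphi\}$, and so $\lambda_{h'}=\varphi$. The bids on the hat of $h$ give $\lambda_h\le\lambda_{h'}$, so $\lambda_h=\varphi$ too.

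All holders of the identical hats of $v$ bid the same on them. Thus every follower of $v$ has multiplier $B\varphi$, and she bids exactly $\varphi HB^2$ on her own chore.

Let $a(v)=1$. The supplier of $F_v$ holds a chore of $F_v$ and quotes $49$ on it, so $\varphi\ge B^{49}$. Each follower of $v$ then bids at least $HB^{51}$ on her own chore, whereas a rich resident bids $HB^{50}$. So no follower of $v$ holds her own chore. All other quotes of buffer agents on $C_v$ are default quotes. Hence no buffer agent holds a chore of $C_v$.

Let $a(v)=0$. The buyer of $F_v$ has multiplier $1$ and quotes at most $1$, so $\varphi\le B$. Every chore of $C_v$ thus receives a bid of at most $HB^3$. If $\ell(C_v)\ge1$, the supplier of $C_v$ holds one of these chores, and she bids at least $HB^{\ell(C_v)-1}$ on it. Hence $\ell(C_v)\le4$.
\end{proof}

By Lemmas~\ref{lem:core}, \ref{lem:hats} and~\ref{lem:team}, every $\alpha$-EF1 and fPO allocation yields a solution of the circuit. The size of the instance and its disutilities are polynomial in $|V|$ and $\alpha$, and both of these are at most $n$. Lemma~\ref{lem:one} therefore gives hardness for every constant factor. For $\alpha=|V|$ we have $n\le|V|B^{249}\le\alpha^{5000}$, so every $n^\delta$-EF1 allocation is $\alpha$-EF1. This proves Theorem~\ref{thm:symmetric}.

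\section{Discussion}

Weights do not affect the existence of fair and efficient allocations of chores, nor their tractability in the classes studied in \cite{GMQ24,WZZ23}. Our results show that they do affect approximation. Unless PPAD has polynomial time algorithms, an algorithm that guarantees PO and a constant factor of envy must let agents drop a number of chores linear in the weight ratio. With equal weights and fPO, allowing only one dropped chore forces a polynomial factor.

We have not optimized the exponents, and the right exponent between $n^\delta$ and $n/2$ is open. Theorem~\ref{thm:symmetric} relies on the multipliers given by fPO, so it does not decide whether a constant approximation of EF1 with integral PO is tractable for symmetric agents. Both theorems keep efficiency exact. With equal weights, $3$-EF1 is achievable in polynomial time together with a $2$-approximation of fPO \cite{Sha27}, and it would be interesting to know whether a guarantee of this kind survives arbitrary weights.

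\appendix
\section{Replacing Agents by Copies}\label{app:copies}

We use the following consequence of \cite[Theorem 3]{Sha27}: for symmetric agents and any integer $r\ge2$, an $\frac r{r-1}$-EF$r$ and fPO allocation can be computed in polynomial time.

\begin{proposition}\label{prop:copies}
Let $r\ge2$ and $s\ge1$ be integers. If the weight ratio is at most $\rho$, an fPO allocation that is $\frac{r}{r-1}\big(1+\frac\rho s\big)$-wEF$(rs)$ can be computed in polynomial time.
\end{proposition}
\begin{proof}
If $rs\ge m$, every fPO allocation qualifies, so assume that $rs<m$. Scale the weights so that the largest is $s$. Then $w_i\ge s/\rho$, and $n_i=\lceil w_i\rceil\le s$ satisfies $w_i\le n_i\le(1+\rho/s)w_i$. Replace each agent $i$ by $n_i$ symmetric copies, compute an $\frac r{r-1}$-EF$r$ and fPO allocation, and let $\x_i$ be the union of the bundles of the copies of $i$.

Drop the $r$ costliest chores of each copy of $i$, and average the fairness condition over all pairs of a copy of $i$ and a copy of $h$. This gives
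\[
\frac{d_i^{-rs}(\x_i)}{n_i}\le\frac r{r-1}\cdot\frac{d_i(\x_h)}{n_h},
\]
and the fairness claim follows from the bounds on $n_i$ and $n_h$.

Suppose that a fractional allocation dominates $\x$. Split each agent's new bundle among her copies in proportion to their old disutilities, or arbitrarily if these are all zero. The result dominates the allocation of the copies, which is a contradiction. So $\x$ is fPO.
\end{proof}

For $k\ge2$, the choice $r=2$ and $s=\lfloor k/2\rfloor$ gives the factor $2+6\rho/k$ in Table~\ref{tab:results}.

\begin{proof}[Proof of Corollary~\ref{cor:theta}]
Theorem~\ref{thm:weighted} gives hardness with $c_1=(2\lceil\alpha\rceil)^{-2500}$. For the algorithm, choose an integer $r\ge 2$ with $\frac{r+1}{r-1}\le\alpha$ and apply Proposition~\ref{prop:copies} with $s=r\rho$. This gives $c_2=r^2$.
\end{proof}

\end{document}
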